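# Asymptotically Sharp Bounds for Monotone Regression with Unrestricted Mean-Zero Errors-in-Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a discrete instrument reveals about a regression function when the measurement error has conditional mean zero but is not assumed to be small or smoothly distributed. We maintain a bounded measurement, a nondifferential error, a smooth increasing regression function, and smooth instrument probabilities that satisfy a rank condition everywhere. When the observable regressions share these properties, we bound weighted averages of the regression function by linear programs, which have a closed form for a binary instrument. Under regularity conditions, the bounds are sharp to first order as an observable index of mismeasurement tends to zero. When the true error has scale $\tau$ and a smooth density, and a $K$-valued instrument satisfies Wronskian conditions, we find the exact limit of the identified set after rescaling by $\tau^{2\lfloor K/2\rfloor}$. Thus two or three instrument values leave an ambiguity of the same order as the naive bias. With four values, the data themselves establish that the error is small enough to be corrected.

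## 1 Introduction

Small measurement error approximations make nonlinear Errors-in-Variables (EIV) models tractable. Evdokimov and Zeleneev (2024, henceforth EZ) write a non-classical error as $\varepsilon=\tau\xi$, keep the conditional law of $\xi$ fixed, and let $\tau\to0$. They show that a binary instrument then lowers the bias of nonparametric regression from $O(\tau^2)$ to $O(\tau^3)$, or to $O(\tau^4)$ in the absence of skewness.

The representation $\varepsilon=\tau\xi$ says more than that the error variance is small. It also makes the higher moments negligible relative to the variance, which fails when most reports are accurate and a few are badly wrong. A researcher observes one distribution of the data and is not told which kind of error produced it.

The goal of this paper is to find the identified set when no such assumption is made. We keep the mean-zero and exclusion restrictions of EZ. We require the measurement to be bounded, the regression function and instrument probabilities to be smooth, and the rank condition of EZ to hold at every point. The last requirement makes the regression monotone. The conditional law of the error is otherwise free. The parameters of interest are weighted averages of the regression function.

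First, we give bounds that are computed from the observables. If the observable regressions are themselves smooth and monotone, and the measurement has a density bounded away from zero, an observable number $\delta$ determines the error variance up to constant factors. The parameter then lies within $o(\delta)$ of an interval defined by linear programs. Under regularity conditions on the observed distribution, the interval is sharp up to $o(\delta)$ as $\delta\to0$ (Theorem 1). For a binary instrument its endpoints are explicit, and the EZ correction is one point of it. The interval can be as wide as the correction itself.

Next, we ask when the data can do the work of the small error assumption. Let the instrument take $K$ values, and let $J=\lfloor K/2\rfloor$. Under a higher-order rank condition and enough smoothness, every model that fits the data has an error whose $2J$-th moment is at most a constant times the true one. The identified set then has width $O(E[\varepsilon^{2J}])$ (Theorem 4). This bound is non-asymptotic. With four values it gives $O(\tau^4)$, without symmetry and without any prior bound on the size of the error.

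Finally, we show that this order is exact and compute the constant. Suppose that the true error is $\tau\xi$ with a smooth density, the outcome is dispersed, and a nondegeneracy condition holds. Then the identified set, centered and divided by $\tau^{2J}$, converges to an explicit interval (Theorem 5). For localized weights the interval has positive length. In these designs, four instrument values are therefore necessary and sufficient to improve on the order of the naive bias. The theorem of EZ is not contradicted: the competing models that we construct reproduce the data exactly, but contain rare large errors.

Expansions in the error scale go back to Wolter and Fuller (1982) and Chesher (1991). Evdokimov and Zeleneev (2023) carry them to arbitrary order in moment condition models. These papers, like EZ, restrict the higher moments of the error in advance. Schennach (2007) and Hu and Schennach (2008) obtain point identification with large errors, using continuous instruments together with independence or completeness conditions. Wilhelm (2019) tests for measurement error through the dependence between the outcome and the instrument given the measurement. Our comparison of $\delta$ with the error variance is a quantitative version of his idea.

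The paper also belongs to the literature on bounds that begins with Frisch (1934). Horowitz and Manski (1995), Molinari (2008), Finkelstein et al. (2020), and Meza (2026) derive bounds from prior restrictions on the frequency, pattern, or size of the errors. Schennach (2014) gives an implicit characterization of identified sets in general latent variable moment models. To our knowledge, the identified set in the present model has not been determined before. Our tools include Chebyshev systems and moment spaces (Karlin and Studden, 1966), and the multiplier for a conditional mean restriction that is used in martingale transport (Beiglböck, Henry-Labordère, and Penkner, 2013). In constructing equivalent models we use the change of latent variable from Section 3 of EZ.

Section 2 presents the model and the bounds. Section 3 gives the higher-order results. Section 4 treats measurements that are not conditionally unbiased. Appendix A contains the proofs, and Appendix B verifies a regularity condition.

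## 2 Weakly Classical Measurement Errors

The researcher observes $(Y,X,Z)$, where $Y$ is an integrable outcome, $X$ measures the latent covariate $X^*$, and $Z\in\{1,\dots,K\}$ with $K\ge2$. Let $I=[0,1]$. Throughout, $\|g\|_k=\max_{j\le k}\sup_I|g^{(j)}|$ is the $C^k$ norm.

**Assumption WCME.** $X=X^*+\varepsilon$ takes values in $I$, and $E[\varepsilon|X^*]=0$.

It follows that $X^*\in I$. We write $\sigma^2=E[\varepsilon^2]$.

**Assumption 2.1.** $E[Y|X^*,X,Z]=\rho(X^*)$ and $\Pr(Z=z|X^*,X)=p_z(X^*)$.

These are the exclusion and nondifferential error conditions of EZ. Fix an integer $m\ge3$ and constants $\kappa,L>0$.

**Assumption 2.2.** The functions $\rho$ and $p=(p_1,\dots,p_K)^\top$ belong to $C^m(I)$, $\sum_zp_z=1$, and
$$\|\rho\|_m\le L,\qquad \|p_z\|_m\le L,\qquad p_z\ge\kappa,\qquad \rho'\ge\kappa,\qquad (p_2/p_1)'\ge\kappa .$$

When $X^*$ has a smooth density, the logarithmic derivative of $p_2/p_1$ is the difference between the scores of $X^*$ given $Z=2$ and given $Z=1$. The last two inequalities are therefore the rank condition of EZ, imposed uniformly and with its signs fixed.

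A model is a joint law of $(Y,X,Z,X^*)$ together with $(\rho,p)$. We call it *admissible* if it satisfies these three assumptions. Neither $X^*$ nor $\varepsilon$ needs a density, and the law of $\varepsilon$ may depend on $X^*$ discontinuously. Two models are *equivalent* if they give the same law of $(Y,X,Z)$.

For a weight $w\in C^1(I)$, the parameter of interest is
$$\theta=E[w(X)\rho(X)].$$
Given the data, this is a known linear functional of $\rho$, such as a local average or a series coefficient. The identified set $\Theta$ consists of the values of $\theta$ in all admissible models that generate the observed law.

Let $e_Z\in\mathbb R^K$ be the vector of indicators of $Z$. Define the observables
$$q(x,z)=E[Y|X=x,Z=z],\qquad q(x)=E[Y|X=x],\qquad \pi(x)=E[e_Z|X=x],$$
$$\gamma(x)=\operatorname{Cov}(Y,e_Z|X=x),\qquad c(x)=\pi_1(x)\pi_2(x)[q(x,2)-q(x,1)],\qquad\delta=E[c(X)].$$
The analysis rests on two functions of a true value $r$ and a reported value $x$:
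$$B_{w,g}(r,x)=w(x)[g(r)-g(x)]-w(r)g'(r)(r-x),$$
$$V_{\rho,p}(r,x)=[\rho(r)-\rho(x)]\,[p(r)-p(x)].$$
Both are $O((r-x)^2)$. In particular, $|B_{w,g}|\le C\|w\|_1\|g\|_2(r-x)^2$. The second term of $B_{w,g}(X^*,X)$ has mean zero by Assumption WCME. Hence every admissible model satisfies
$$E[w(X)Y]-\theta=E[B_{w,\rho}(X^*,X)], \tag{1}$$
$$E[V_{\rho,p}(X^*,X)|X]=\gamma(X)+[q(X)-\rho(X)]\,[\pi(X)-p(X)]. \tag{2}$$
Equation (1) also holds with $(Y,\rho)$ replaced by $(1\{Z=z\},p_z)$.

The naive bias is thus the mean of $B$, while the instrument approximately reveals the conditional mean of $V$. This suggests dominating $B$ by a linear combination of the components of $V$. For a large constant $N$, let
$$U_w(x)=\min\{\beta^\top\gamma(x):\ |\beta|\le N,\ \ \beta^\top V_{q,\pi}(r,x)\ge B_{w,q}(r,x)\text{ for all }r\in I\},$$
$$\theta_L=E[w(X)Y]-E[U_w(X)],\qquad \theta_U=E[w(X)Y]+E[U_{-w}(X)]. \tag{3}$$

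Sharpness is stated along a sequence of observed laws indexed by $n$. Both $\gamma$ and $V$ take values in $\mathbb R^K_0$, the space of vectors whose entries sum to zero. Below, $\kappa_0$ and $L_0$ are further fixed positive constants.

**Assumption 2.3.**

(i) The densities of $X$ are bounded in $C^m$ and are at least $\kappa_0$. Also, $c_n\ge0$ and $\delta_n>0$.

(ii) $\gamma_n=c_n\bar\gamma_n$ for some $\bar\gamma_n:I\to\mathbb R^K_0$, and $(q_n,\pi_n,\bar\gamma_n,c_n)\to(q_0,\pi_0,\bar\gamma_0,0)$ in $C^m$. The limit $(q_0,\pi_0)$ satisfies Assumption 2.2 with strict inequalities.

(iii) For each $x\in I$, $\bar\gamma_0(x)$ is interior, in $\mathbb R^K_0$, to the convex cone generated by $\{V_{q_0,\pi_0}(r,x):r\in I\}$.

For $K=2$ we can take $\bar\gamma_n=(-1,1)^\top$, and (iii) is automatic. Appendix B verifies the assumption for heteroskedastic scaled errors when $K=2$, and for rare gross errors with any $K$.

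**Assumption 2.4.** For fixed $y_-<y_+$, almost surely $\Pr(Y\le y_-|X,Z)\ge\kappa_0$, $\Pr(Y\ge y_+|X,Z)\ge\kappa_0$, and $y_-+\kappa_0\le q(X)\le y_+-\kappa_0$.

This holds for a binary outcome with probabilities bounded away from zero and one, and for independent normal regression errors. It is used only for sharpness.

We can now state the first main result.

**Theorem 1.** *(i) Suppose that $X$ has a density of at least $\kappa_0$ on $I$ and that $(q,\pi)$ satisfies Assumption 2.2. There is a constant $C=C(K,m,\kappa,L,\kappa_0)$ such that, for $N\ge C\|w\|_1$, every admissible model generating the data satisfies $C^{-1}\delta\le\sigma^2\le C\delta$ and*
$$\theta_L-CN\delta^{2m/(m+2)}\ \le\ \theta\ \le\ \theta_U+CN\delta^{2m/(m+2)}.$$

*(ii) Suppose that a sequence of observed laws satisfies Assumptions 2.3 and 2.4, and fix a sufficiently large $N$. Then $\Theta_n$ is eventually nonempty, and its Hausdorff distance from $[\theta_{L,n},\theta_{U,n}]$ is $o(\delta_n)$.*

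Since $m\ge3$, the remainder in (i) is $o(\delta)$. The bounds are informative when $\delta$ is small, and this is a property of the observed distribution.

**Corollary 2 (Binary Instrument).** *Let $K=2$ and $c\ge0$, and suppose the hypotheses of Theorem 1(i) hold. Put*
$$b(r,x)=\frac{w(x)[q(r)-q(x)]-w(r)q'(r)(r-x)}{[q(r)-q(x)]\,[\pi_2(r)-\pi_2(x)]},$$
*extended continuously to $r=x$. Then*
$$\theta_L=E\Big[w(X)Y-c(X)\max_{r\in I}b(r,X)\Big],\qquad \theta_U=E\Big[w(X)Y-c(X)\min_{r\in I}b(r,X)\Big].$$

**Remark 1.** For $K=2$, the skedastic function recovered by EZ equals $\tilde v=c/(q'\pi_2')$. Their corrected regression is
$$q-\tilde v\,(q'f_X'/f_X+q''/2)-q'\tilde v'.$$
If $w(0)=w(1)=0$, integration by parts shows that its $w$-weighted mean is $E[w(X)Y-c(X)b(X,X)]$. The small error assumption therefore amounts to selecting $r=x$ in Corollary 2.

**Example (LIN).** Let $K=2$, $q(x)=x$, and let $\pi_2$ be affine. The choice $r=x$ adds $E[\tilde v(X)w'(X)]$ to the naive value. The bounds replace $w'(X)$ by the smallest and the largest slope of a chord of $w$ through $X$. For $w(x)=x^2$, the correction $E[2X\tilde v(X)]$ becomes the interval
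$$\big[\,E[X\tilde v(X)],\ E[(1+X)\tilde v(X)]\,\big].$$
If $f_X\tilde v$ is symmetric about $1/2$, the width of this interval equals the correction.

**Remark 2.** Under Assumption 2.3, let $d(x)$ be the uniform distance from $B_{w,q}(\cdot,x)$ to the span of the components of $V_{q,\pi}(\cdot,x)$. For large $n$,
$$\theta_U-\theta_L\ge C^{-1}E[c(X)d(X)].$$
Indeed, let $\beta_1,\beta_2\in\mathbb R^K_0$ solve the programs for $w$ and $-w$, and put $\beta=\beta_1+\beta_2$. Then $0\le\beta_1^\top V-B\le\beta^\top V$, so $d\le C|\beta|$. Interiority gives $\beta^\top\bar\gamma_n\ge|\beta|/C$. With the gross errors of Appendix B, $c/\delta$ is bounded below. The width is then of exact order $\delta$ for every $K$, unless $d$ vanishes in the limit.

**Nonparametric Estimation.** Let $K=2$. Given estimators $(\hat q,\hat\pi_2)$ from an independent sample, form $\hat b$ as in Corollary 2 and set
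$$\hat\theta_L=\frac1n\sum_{i=1}^n\Big\{w(X_i)Y_i-[Y_i-\hat q(X_i)]\,[1\{Z_i=2\}-\hat\pi_2(X_i)]\max_r\hat b(r,X_i)\Big\}.$$
Define $\hat\theta_U$ using the minimum. The observations are i.i.d. from a law that may change with $n$.

**Lemma 3.** *Suppose that the hypotheses of Corollary 2 hold and $E[Y^2]$ is bounded. Suppose also that $\|\hat q-q\|_2+\|\hat\pi_2-\pi_2\|_1=O_p(a_n)$ with $a_n\to0$, and that $\|\hat q-q\|_0\|\hat\pi_2-\pi_2\|_0=O_p(n^{-1/2})$. Then*
$$|\hat\theta_L-\theta_L|+|\hat\theta_U-\theta_U|=O_p(n^{-1/2}+a_n\delta).$$

## 3 Higher-Order Identification

When the true error is small in all of its moments, a richer instrument can reveal this. Let $J=\lfloor K/2\rfloor$, and let $W_k$ be the Wronskian of $p_1,\dots,p_k$. The next two assumptions concern the true model only. Competing models need only be admissible.

**Assumption CHEB.** $|W_k|\ge\kappa_0$ on $I$ for $k=1,\dots,K$.

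For $k=2$ this is again the rank condition of EZ. The assumption holds when $p_z(x)\propto\exp(a_z+b_zx)$ with $b_1<\dots<b_K$, because $W_k$ is then a positive multiple of a Vandermonde determinant.

**Assumption 3.1.** $\Pr(X\in A)\ge\kappa_0|A|$ for every interval $A\subset I$ of length $|A|\ge L_0\sigma$.

This allows $X$ to be heaped on a grid whose spacing is of the order of the error.

**Theorem 4.** *Let $m\ge4J^2$. Suppose that the true model is admissible and satisfies Assumptions CHEB and 3.1, and put $M=E[\varepsilon^{2J}]$. Then every equivalent admissible model, denoted by tildes, satisfies*
$$\tilde E[\tilde\varepsilon^{\,2J}]\le CM,\qquad |\tilde\theta-\theta|\le C\|w\|_{2J-1}M,\qquad \|\tilde\rho-\rho\|_0\le CM^{m/(m+2J)},$$
*where $C=C(K,m,\kappa,L,\kappa_0,L_0)$. The last two bounds also hold with $p_z$ in place of $\rho$.*

For example, if $K=4$ and $E[\varepsilon^4]=O(\tau^4)$, smooth weighted averages of $\rho$ are identified up to $O(\tau^4)$. The function $\rho$ itself is identified up to $O(\tau^{16/5})$, uniformly on $I$.

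The idea is that the instrument supplies an observable proxy for a high moment of the error. For $2\le k\le K$, there is a unique function
$$G_k(r,x)=[\rho(r)-\rho(x)]\sum_{z\le k}\beta_{kz}(x)p_z(r) \tag{4}$$
with $G_k(r,x)=(r-x)^k+O(|r-x|^{k+1})$. It is a linear combination of the components of $V_{\rho,p}$, so by (2) equivalent models nearly agree on its mean. Assumption CHEB makes $G_k(r,x)/(r-x)^k$ positive for all $r$, including those far from $x$. For even $k$, the mean of $G_k$ therefore controls the $k$-th moment of the error. For odd $k$, large errors of opposite signs can cancel.

**Remark 3.** The outcome and the instrument may exchange roles. Suppose that $Z$ is binary, $Y$ takes $K$ values, and $Y$, $X$, and $Z$ are independent given $X^*$. Theorem 4 then applies with outcome $1\{Z=2\}$ and instrument $Y$, provided its assumptions are imposed on that pair. A binary instrument can thus suffice if the exclusion restriction covers the whole distribution of $Y$.

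To obtain the exact identified set, we let the true error follow the scaling of EZ.

**Assumption 3.2.** Assumption 2.1 holds. The functions $\rho$ and $p$ and the density $f>0$ of $X^*$ belong to $C^\infty(I)$ and do not depend on $\tau$. Assumption CHEB holds, and Assumption 2.2 holds with strict inequalities. The error is $\varepsilon=\tau\xi$. The fixed density $f_{\xi|X^*}(u|r)$ is $C^\infty$ on $\mathbb R\times(0,1)$, has mean zero, is positive at $u=0$, and vanishes for $|u|>L_0\min(r,1-r)$.

The limit has two ingredients. The first depends only on the error:
$$H_J(x)=\min\{E[\Psi(\xi)^2|X^*=x]:\ \Psi\text{ is a monic polynomial of degree }J\}.$$
This is the ratio of two consecutive Hankel determinants of the conditional moments of $\xi$. In particular, $H_1$ is the conditional variance.

The second depends only on $(\rho,p,w)$. For $w\in C^{2J}(I)$, choose $a_2(x),\dots,a_{2J}(x)$ so that
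$$B^\circ(r,x)=B_{w,\rho}(r,x)-\sum_{k=2}^{2J}a_k(x)G_k(r,x)=O(|r-x|^{2J+1}).$$
Put $S_w=B^\circ/G_{2J}$. Put $Q=G_K/G_{2J}$ if $K$ is odd, and $Q=0$ if $K$ is even. Both functions are continuous on $I^2$ and vanish on the diagonal. Let
$$\bar S_w(x)=\inf_{b\in\mathbb R}\ \max_{r\in I}\ \{S_w(r,x)-bQ(r,x)\}\ \ge0 .$$

**Theorem 5.** *Let $m\ge4J^2$ and $w\in C^{2J}(I)$. Suppose that Assumptions 3.2 and 2.4 hold, and that the Wronskian of the $2K$ functions $p_z$ and $\rho p_z$ is nonzero almost everywhere. Let $\theta_\tau$ be the true value and $\Theta_\tau$ the identified set. Then, as $\tau\to0$,*
$$\frac{\Theta_\tau-\theta_\tau}{\tau^{2J}}\ \longrightarrow\ \Big[-\int_IH_J\,\bar S_w\,f\,dx,\ \ \int_IH_J\,\bar S_{-w}\,f\,dx\Big]$$
*in Hausdorff distance. The limit has positive length whenever $w$ vanishes on some interval but not identically.*

For analytic $\rho$ and $p$, the Wronskian condition says that the $2K$ functions are linearly independent. It holds in the logit example above when $\rho$ is affine.

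The formula has a direct interpretation. The number $\tau^{2J}H_J(x)$ is the largest part of the $2J$-th moment that can be removed from the small errors while preserving their lower moments. A competing model may attribute this part to rare large errors instead. The functions $\bar S_{\pm w}$ measure the effect of placing those errors in the least favorable positions.

For $K=2$ and $K=3$, the identified set for a localized weight has width of exact order $\tau^2$. The models in it generate the same data, so no estimator can have error $o(\tau^2)$ in all of them, whatever the sample size.

## 4 General Non-Classical Measurement Error

Following EZ, let $X=\mathfrak m(\mathcal X^*,\psi)\in I$, where $\mathcal X^*$ is the true covariate, $\psi$ is independent of $(Y,\mathcal X^*,Z)$, and $E[Y|\mathcal X^*,Z]=E[Y|\mathcal X^*]$. Suppose that $\mu(\varkappa)=E[X|\mathcal X^*=\varkappa]$ is continuous and strictly increasing.

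As EZ observe, $X^*=\mu(\mathcal X^*)$ then satisfies Assumptions WCME and 2.1. If $\Phi$ is the distribution function of $X^*$, the mean outcome at the $s$-th quantile of $\mathcal X^*$ is $\rho(\Phi^{-1}(s))$.

**Corollary 6.** *Suppose that the hypotheses of Theorem 4 hold for $X^*=\mu(\mathcal X^*)$, with $\|\Phi\|_m\le L$ and $\Phi'\ge\kappa_0$ on $I$. Then every equivalent admissible model with $\|\tilde\Phi\|_m\le L$ satisfies*
$$\sup_{0<s<1}\big|\tilde\rho(\tilde\Phi^{-1}(s))-\rho(\Phi^{-1}(s))\big|\le CM^{m/(m+2J)}.$$

If the marginal law of $\mathcal X^*$ is continuous and known, this bounds the ambiguity in the regression on $\mathcal X^*$ itself.

## References

Beiglböck, M., P. Henry-Labordère, and F. Penkner (2013): "Model-Independent Bounds for Option Prices: A Mass Transport Approach," *Finance and Stochastics*, 17, 477–501.

Chesher, A. (1991): "The Effect of Measurement Error," *Biometrika*, 78, 451–462.

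Curto, R. E., and L. A. Fialkow (1991): "Recursiveness, Positivity, and Truncated Moment Problems," *Houston Journal of Mathematics*, 17, 603–635.

Evdokimov, K. S., and A. Zeleneev (2023): "Simple Estimation of Semiparametric Models with Measurement Errors," arXiv:2306.14311, revised 2026.

Evdokimov, K. S., and A. Zeleneev (2024): "Nonparametric Identification and Estimation with Non-Classical Errors-in-Variables," arXiv:2403.11309.

Finkelstein, N., R. Adams, S. Saria, and I. Shpitser (2020): "Partial Identifiability in Discrete Data with Measurement Error," arXiv:2012.12449.

Frisch, R. (1934): *Statistical Confluence Analysis by Means of Complete Regression Systems*, Oslo: University Institute of Economics.

Horowitz, J. L., and C. F. Manski (1995): "Identification and Robustness with Contaminated and Corrupted Data," *Econometrica*, 63, 281–302.

Hu, Y., and S. M. Schennach (2008): "Instrumental Variable Treatment of Nonclassical Measurement Error Models," *Econometrica*, 76, 195–216.

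Karlin, S., and W. J. Studden (1966): *Tchebycheff Systems: With Applications in Analysis and Statistics*, New York: Interscience.

Meza, I. (2026): "Partial Identification under Imperfect Measurement: A Distributionally Robust Approach," arXiv:2610.04146.

Molinari, F. (2008): "Partial Identification of Probability Distributions with Misclassified Data," *Journal of Econometrics*, 144, 81–117.

Schennach, S. M. (2007): "Instrumental Variable Estimation of Nonlinear Errors-in-Variables Models," *Econometrica*, 75, 201–239.

Schennach, S. M. (2014): "Entropic Latent Variable Integration via Simulation," *Econometrica*, 82, 345–385.

Wilhelm, D. (2019): "Testing for the Presence of Measurement Error," CeMMAP Working Paper CWP48/19.

Wolter, K. M., and W. A. Fuller (1982): "Estimation of Nonlinear Errors-in-Variables Models," *Annals of Statistics*, 10, 539–548.

## A Proofs

The constant $C$ may change from line to line.

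### A.1 Proof of Theorem 1

#### A.1.1 Auxiliary lemmas

**Lemma A.1.** *Suppose that $\Pr(X\in A)\ge\kappa_0|A|$ for all intervals $A\subset I$ with $|A|\ge L_0h$. If $\|g\|_m\le2L$ and $E[g(X)^2]\le h^{2m+1}$, then $\|g\|_k\le Ch^{m-k}$ for $0\le k\le m$.*

*Proof.* The claim is immediate if $h=0$ or $2mL_0h>1$. Otherwise, place a given $x$ in a subinterval of $I$ of length $2mL_0h$, and divide it into $2m$ equal pieces. Each piece contains a point at which $|g|\le Ch^m$. Taking every second piece gives $m$ such points, at least $L_0h$ apart. The Taylor polynomial of $g$ at $x$ of degree $m-1$ is $O(h^m)$ at these points. By Lagrange interpolation, its $k$-th derivative at $x$ is $O(h^{m-k})$. The case $k=m$ is assumed. ∎

**Lemma A.2.** *In an admissible model, $c\ge0$ and $\delta\le C\sigma^2$. Moreover, for any $g\in C^1(I)$ with $g'\ge\kappa$,*
$$\sigma^2\le C\big(\delta+E[(q(X)-g(X))^2]\big).$$
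*In particular, two equivalent admissible models satisfy $\tilde\sigma\le C\sigma$.*

*Proof.* Let $r_1,r_2$ be independent draws from the law of $X^*$ given $X=x$. Then
$$c(x)=\tfrac12E\big[\{\rho(r_1)-\rho(r_2)\}\{p_2(r_1)p_1(r_2)-p_1(r_1)p_2(r_2)\}\big].$$
By Assumption 2.2, the integrand lies between two positive multiples of $(r_1-r_2)^2$. Thus $c(x)$ is comparable to $\operatorname{Var}(X^*|X=x)$. This gives $c\ge0$, $\delta\le C\sigma^2$, and $E[(q(X)-\rho(X^*))^2]\le C\delta$.

Since $\varepsilon$ is orthogonal to all functions of $X^*$,
$$\kappa\sigma^2\le E[\varepsilon\{g(X)-g(X^*)\}]=E[\varepsilon\{g(X)-\rho(X^*)\}].$$
The Cauchy–Schwarz inequality gives the displayed claim. For the last statement, apply it to the second model with $g=\rho$, and use $E[(q(X)-\rho(X))^2]\le L^2\sigma^2$. ∎

The next lemma turns a solution of the conditional mean equations into a model that matches the entire observed law.

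**Lemma A.3.** *Take a sequence of observed laws that satisfy Assumption 2.4 and in which $X$ has support $I$. For each, let $(T,X)\in I^2$ have the observed marginal law of $X$. Let $R:I\to\mathbb R$ and $P:I\to\mathbb R^K$, with $\sum_zP_z=1$, satisfy*
$$E[P(T)|X]=\pi(X),\qquad E[R(T)P(T)|X]=E[Ye_Z|X]. \tag{A.1}$$
*Suppose that along the sequence:*

*(a) $(R,P)$ converges in $C^m$ to a pair that satisfies Assumption 2.2 strictly;*

*(b) $\mu(t)=E[X|T=t]$ converges to the identity in $C^m$;*

*(c) $E[\,|T-X|\mid X]\to0$ uniformly.*

*Then eventually there is an admissible model with $\tilde X^*=\mu(T)$ that generates the observed law. Its functions $(\tilde\rho,\tilde p)$ converge in $C^m$ to the limit in (a).*

*Proof.* Eventually $\mu$ is strictly increasing. Set $(\tilde\rho,\tilde p)=(R,P)\circ\mu^{-1}$ on $\mu(I)\subset I$. Extend these functions to $I$ by their Taylor polynomials of degree $m$ at the ends of $\mu(I)$. They converge in $C^m$ to the limit in (a), so Assumption 2.2 eventually holds. Also, $E[X|\tilde X^*]=\tilde X^*$.

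Draw $Z$ given $(T,X)$ with probabilities $P(T)$. By (A.1), $(X,Z)$ has the observed law and $E[R(T)|X,Z]=q(X,Z)$. By (a) and (c), $E[\,|R(T)-q(X,Z)|\mid X,Z]$ and $|R(X)-q(X)|$ tend to zero uniformly. In particular, $R$ eventually takes values in $[y_-+\kappa_0/2,\ y_+-\kappa_0/2]$.

It remains to construct $Y$. Condition on $(X,Z)$, and write $\bar q=q(X,Z)$. Let $\nu$ be the observed conditional law of $Y$. Let $\nu_+$ and $\nu_-$ be $\nu$ conditioned on $Y\ge y_+$ and on $Y\le y_-$, with means $\bar y_\pm$. Put
$$a_+=\frac{(R(T)-\bar q)^+}{\bar y_+-\bar q},\qquad a_-=\frac{(\bar q-R(T))^+}{\bar q-\bar y_-},\qquad \bar a_\pm=E[a_\pm|X,Z].$$
Given $(T,X,Z)$, draw $Y$ from
$$\nu+(a_+-\bar a_+)(\nu_+-\nu)+(a_--\bar a_-)(\nu_--\nu).$$
This measure has mass one. It is eventually nonnegative because $a_++a_-\le1-\kappa_0/\{2(y_+-y_-)\}$, $\nu_\pm\le\nu/\kappa_0$, and $\bar a_\pm\to0$ uniformly. Its mean is $R(T)$, and its average over $T$ is $\nu$. Hence Assumption 2.1 holds and the observed law is reproduced. ∎

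#### A.1.2 Proof of the main result

*Part (i).* The comparison of $\sigma^2$ and $\delta$ is Lemma A.2 with $g=q$. The vector $\beta^0(x)=(-\pi_2(x),\pi_1(x),0,\dots,0)^\top$ satisfies
$$\beta^0(x)^\top V_{q,\pi}(r,x)\ge(r-x)^2/C,\qquad \beta^0(x)^\top\gamma(x)=c(x). \tag{A.2}$$
The programs defining $U_{\pm w}$ are therefore feasible for $N\ge C\|w\|_1$.

Apply (1) with the weight $g=q-\rho$. This gives $E[g(X)^2]\le C\|g\|_1\delta$. Write the left side as $h^{2m+1}$. Lemma A.1 yields $h^{2m+1}\le Ch^{m-1}\delta$, so $h\le C\delta^{1/(m+2)}$. The same argument applies to $\pi_z-p_z$. Thus
$$\|q-\rho\|_k+\|\pi-p\|_k\le C\delta^{(m-k)/(m+2)}.$$
With $\eta=\delta^{2m/(m+2)}$, it follows from this bound and (2) that
$$E|B_{w,\rho}-B_{w,q}|\le C\|w\|_1\eta,\qquad E\big|E[V_{q,\pi}|X]-\gamma(X)\big|\le C\eta,$$
where $B$ and $V$ are evaluated at $(X^*,X)$. By the definition of $U_w$,
$$E[B_{w,q}|X]\le U_w(X)+N\big|E[V_{q,\pi}|X]-\gamma(X)\big|.$$
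Equation (1) now gives the lower bound. Replacing $w$ by $-w$ gives the upper bound.

*Part (ii).* Write $V_0=V_{q_0,\pi_0}$ and $B_0=B_{w,q_0}$. Fix $\eta\in(0,1)$.

**1. A nearly optimal kernel.** For each $x$, consider the vectors $\int V_0(t,x)k(t)\,dt$ with $k\in C^\infty(I)$ strictly positive. They form a convex cone with the same closure, and hence the same interior, as the cone in Assumption 2.3(iii). An interior point is interior to a finitely generated subcone. By continuity and compactness, the cone therefore contains a ball about $\bar\gamma_0(x)$ whose radius does not depend on $x$. The same is true of $\bar\gamma_n(x)$ and the cone generated by $V_{q_n,\pi_n}(\cdot,x)$ for large $n$. In particular, $\theta_{L,n}\le\theta_{U,n}$.

On the first cone, define
$$\varphi_x(v)=\sup\Big\{\int B_0(t,x)k(t)\,dt:\ \int V_0(t,x)k(t)\,dt=v\Big\}.$$
This function is concave and positively homogeneous, and $|\varphi_x(v)|\le C|v|$ by (A.2). A supergradient $\beta_x\in\mathbb R^K_0$ at $\bar\gamma_0(x)$ therefore satisfies
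$$|\beta_x|\le C,\qquad \beta_x^\top V_0(\cdot,x)\ge B_0(\cdot,x),\qquad \beta_x^\top\bar\gamma_0(x)=\varphi_x(\bar\gamma_0(x)).$$

Fix $x_0$. The ratios $B_{w,q_n}/(r-x)^2$ and $V_{q_n,\pi_n}/(r-x)^2$ converge uniformly to continuous limits. By (A.2), $\beta_{x_0}+\eta\beta^0(x)$ is thus feasible for $x$ near $x_0$ and large $n$. The required $N$ does not depend on $\eta$. Hence
$$U_{w,n}(x)\le c_n(x)\{\varphi_{x_0}(\bar\gamma_0(x_0))+C\eta\}.$$
Choose a positive $k(t)$ that attains $\varphi_{x_0}(\bar\gamma_0(x_0))$ within $\eta$. The matrix $\int V_0V_0^\top k\,dt$ is positive definite on $\mathbb R^K_0$. For $x$ near $x_0$, we can therefore multiply $k$ by a factor $1+\lambda(x)^\top V_0(t,x)$ close to one so that its $V_0$-moment equals $\bar\gamma_0(x)$.

A finite partition of unity now gives a positive kernel $k(t,x)$ such that, for all $x$ and all large $n$,
$$\int V_0k\,dt=\bar\gamma_0(x),\qquad U_{w,n}(x)\le c_n(x)\Big\{\int B_0k\,dt+C\eta\Big\}. \tag{A.3}$$
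This kernel is a finite sum of products of $C^m$ functions of $t$ and of $x$.

**2. Exact matching.** For $\lambda\in C^m(I,\mathbb R^K_0)$, put
$$k_\lambda(t,x)=k(t,x)\{1+\lambda(x)^\top V_0(t,x)\},\qquad \mathcal A_\lambda g(x)=\int[g(t)-g(x)]k_\lambda(t,x)\,dt .$$
Given $X=x$, let the law of $T$ have the continuous part $c_n(x)k_\lambda(t,x)\,dt$, with its remaining mass at $x$. Then (A.1) holds if
$$R+c_n\mathcal A_\lambda R=q_n,\qquad P+c_n\mathcal A_\lambda P=\pi_n,$$
$$\int V_{R,P}\,k_\lambda\,dt-c_n(\mathcal A_\lambda R)(\mathcal A_\lambda P)=\bar\gamma_n .$$
The left sides are continuous polynomial maps on $C^m$, with $P$ restricted to sum to one. At the limiting data, the system has the solution $(R,P,\lambda)=(q_0,\pi_0,0)$. Its derivative in $(R,P,\lambda)$ there is block triangular. The diagonal blocks are two identities and multiplication by $\int V_0V_0^\top k\,dt$, which is invertible.

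The implicit function theorem gives solutions converging to $(q_0,\pi_0,0)$ in $C^m$. For large $n$, they define a probability law for $T$ given $X$.

**3. The value of the parameter.** The density of $T$ is
$$f_T(t)=f_X(t)\Big\{1-c_n(t)\int k_\lambda(s,t)\,ds\Big\}+E[c_n(X)k_\lambda(t,X)].$$
It is bounded in $C^m$ and bounded away from zero. Moreover,
$$\mu(t)-t=E[(X-t)c_n(X)k_\lambda(t,X)]/f_T(t)$$
is $O(\delta_n)$ in $C^m$. Lemma A.3 therefore applies. In (1), the event $T=X$ contributes $O(\delta_n^2)$, so
$$E[w(X)Y]-\tilde\theta=E\Big[c_n(X)\int B_0(t,X)k(t,X)\,dt\Big]+o(\delta_n). \tag{A.4}$$
By (A.3) and part (i), $\tilde\theta$ is within $(C\eta+o(1))\delta_n$ of $\theta_{L,n}$.

The kernel for $-w$ approaches $\theta_{U,n}$ in the same way. Steps 2 and 3 also apply to convex combinations of the two kernels, and the leading term in (A.4) is linear in $k$. A finite grid of such combinations approximates the whole interval within $(C\eta+o(1))\delta_n$. Since $\eta$ is arbitrary, this and part (i) prove the claim. ∎

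### A.2 Proofs of Corollary 2 and Lemma 3

For $K=2$, we have $\gamma=c\,(-1,1)^\top$, and $V_{q,\pi}$ is the denominator of $b$ times $(-1,1)^\top$. The program minimizes $c(x)(\beta_2-\beta_1)$ subject to $\beta_2-\beta_1\ge\max_rb(r,x)$. The bound on $|\beta|$ does not affect its value, because $|b|\le C\|w\|_1$. This proves Corollary 2.

Dividing the numerator and denominator of $b$ by $(r-x)^2$ shows that $\sup|\hat b-b|=O_p(a_n)$. Given the first-step sample, $\hat\theta_L$ has variance $O_p(n^{-1})$ and mean
$$E\Big[w(X)Y-\{c+(q-\hat q)(\pi_2-\hat\pi_2)\}(X)\max_r\hat b(r,X)\Big]=\theta_L+O_p(a_n\delta+n^{-1/2}).$$
The argument for $\hat\theta_U$ is the same. ∎

### A.3 Proof of Theorem 4

#### A.3.1 Auxiliary lemmas

For two equivalent admissible models, write
$$\Delta=(\tilde\rho-\rho,\ \tilde p-p),\qquad \mathcal R=\sigma\|\Delta\|_0+\sigma^2\|\Delta\|_2,$$
$$\mathcal D[F]=\tilde E[F(\tilde X^*,X)]-E[F(X^*,X)].$$

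**Lemma A.4.** *For bounded measurable $\beta:I\to\mathbb R^K$ and for $g\in\{\rho,p_1,\dots,p_K\}$,*
$$|\mathcal D[\beta(x)^\top V_{\rho,p}]|\le C\sup|\beta|\,\mathcal R, \tag{A.5}$$
$$\big|E[w(X)(\tilde g-g)(X)]+\mathcal D[B_{w,g}]\big|\le C\|w\|_1\mathcal R. \tag{A.6}$$

*Proof.* Lemma A.2 gives $\tilde\sigma\le C\sigma$. By (2),
$$\tilde E[V_{\tilde\rho,\tilde p}|X]-E[V_{\rho,p}|X]=-\{(\tilde\rho-\rho)(\pi-\tilde p)+(q-\rho)(\tilde p-p)\}(X).$$
The right side has mean absolute value at most $C\sigma\|\Delta\|_0$. Also, $|V_{\tilde\rho,\tilde p}-V_{\rho,p}|\le C\|\Delta\|_1(r-x)^2$. This proves (A.5).

By (1), the expression inside the absolute value in (A.6) equals $-\tilde E[B_{w,\tilde g-g}]$. Its magnitude is at most $C\|w\|_1\|\Delta\|_2\sigma^2$. ∎

**Lemma A.5.** *Let $m\ge2J+1$ and let Assumption CHEB hold. For $2\le k\le K$, the function in (4) exists, is unique, and equals $\beta_k(x)^\top V_{\rho,p}(r,x)$ with $\beta_k$ continuous and $|\beta_k|\le C$. For all $r\ne x$,*
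$$C^{-1}\le\frac{G_k(r,x)}{(r-x)^k}\le C,\qquad \Big|\frac{G_k(r,x)}{(r-x)^k}-1\Big|\le C|r-x|.$$

*Proof.* Since $|W_k|\ge\kappa_0$, exactly one element $\phi_k(\cdot,x)$ of the span of $p_1,\dots,p_k$ has the expansion $(r-x)^{k-1}+O(|r-x|^k)$. Its coefficients are continuous and bounded. We must take $G_k=[\rho(r)-\rho(x)]\phi_k/\rho'(x)$. Because $\phi_k(x,x)=0$, this is a linear combination of the components of $V_{\rho,p}$.

Put $\omega_j=W_jW_{j-2}/W_{j-1}^2$, with $W_0=W_{-1}=1$. When the Wronskians do not vanish, the span of $p_1,\dots,p_k$ is the null space of
$$\frac{d}{dr}\frac1{\omega_k}\cdots\frac{d}{dr}\frac1{\omega_1}$$
(Karlin and Studden, 1966, Chapter XI). Hence
$$\phi_k(r,x)=(k-1)!\,\frac{\omega_1(r)}{\omega_1(x)}\int_x^r\frac{\omega_2(t_2)}{\omega_2(x)}\int_x^{t_2}\cdots\int_x^{t_{k-1}}\frac{\omega_k(t_k)}{\omega_k(x)}\,dt_k\cdots dt_2 .$$
Each ratio $\omega_j(t)/\omega_j(x)$ lies in $[C^{-1},C]$ and equals $1+O(|t-x|)$. The same holds for $\rho'(t)/\rho'(x)$. Both inequalities follow. ∎

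#### A.3.2 Proof of the main result

Applying (A.5) to $G_{2J}$ and using Lemma A.5 gives
$$\tilde E[\tilde\varepsilon^{\,2J}]\le C(M+\mathcal R). \tag{A.7}$$
The Taylor expansions of $G_2,G_3,\dots$ at $r=x$ form a triangular system. We can therefore subtract from $B_{w,g}$ a combination of $G_2,\dots,G_{2J-1}$ that leaves a remainder $O((r-x)^{2J})$. The coefficients and the constant in the remainder are at most $C\|w\|_{2J-1}\|g\|_{2J}$. By (A.5) and (A.7), for every $g\in C^{2J}(I)$,
$$|\mathcal D[B_{w,g}]|\le C\|w\|_{2J-1}\|g\|_{2J}(M+\mathcal R). \tag{A.8}$$
Combining this with (A.6), we obtain for $g\in\{\rho,p_1,\dots,p_K\}$
$$|E[w(X)(\tilde g-g)(X)]|\le C\|w\|_{2J-1}(M+\mathcal R). \tag{A.9}$$

It remains to bound $\mathcal R$. Put $h_*=M^{1/(m+2J)}\le1$. Since $m\ge4J^2$,
$$\sigma\le M^{1/(2J)}\le h_*^{2J+1}. \tag{A.10}$$
Define $h$ by $h^{2m+1}=\max_gE[(\tilde g-g)(X)^2]$. We claim that $h\le Ch_*$. This is clear if $h\le\sigma$. Otherwise, Lemma A.1 gives $\|\Delta\|_k\le Ch^{m-k}$. Taking $w=\tilde g-g$ in (A.9) then yields
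$$h^{m+2J}\le C(M+\sigma h^m+\sigma^2h^{m-2}).$$
Hence $h\le C\max\{h_*,\ \sigma^{1/(2J)},\ \sigma^{1/(J+1)}\}\le Ch_*$, by (A.10).

Lemma A.1, applied at the scale $Ch_*$, and (A.10) now give
$$\|\Delta\|_k\le Ch_*^{m-k},\qquad \mathcal R\le C\big(h_*^{m+2J+1}+h_*^{m+4J}\big)\le CMh_* . \tag{A.11}$$
The theorem follows from (A.7), (A.9), and (A.11). ∎

### A.4 Proof of Theorem 5

For small $\tau$ the true model is admissible, $\sigma$ is proportional to $\tau$, and $M$ is proportional to $\tau^{2J}$. Assumption 3.1 holds with suitable constants, because $|\varepsilon|\le L_0\tau$ and $f$ is bounded below. By (A.11), uniformly over equivalent admissible models,
$$\mathcal R=o(\tau^{2J}),\qquad \|\Delta\|_0=o(\tau).$$
Lemma A.4 then gives
$$\tilde\theta-\theta_\tau=-\mathcal D[B^\circ]+o(\tau^{2J}). \tag{A.12}$$

We use the variable $u=(r-x)/\tau$. In the true model, the joint density of $((X^*-X)/\tau,\,X)$ is
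$$k_\tau(u,x)=f(x+\tau u)\,f_{\xi|X^*}(-u|x+\tau u).$$
It converges pointwise to $k_0(u,x)=f(x)f_{\xi|X^*}(-u|x)$, and hence in $L^1$ by Scheffé's lemma.

#### A.4.1 The outer bound

Fix a bounded measurable function $b(x)$. Put $a(x)=\max_r\{S_w-bQ\}(r,x)\ge0$ and
$$F=G_{2J}\,(a-S_w+bQ)\ \ge0 .$$
Then $F=a(x)(r-x)^{2J}+O(|r-x|^{2J+1})$. Also, $F+B^\circ$ is a combination of the $G_k$ with bounded coefficients. By (A.5) and (A.12),
$$\tilde\theta-\theta_\tau=\mathcal D[F]+o(\tau^{2J}).$$

Let $\Psi_x$ be the monic polynomial of degree $J$ that minimizes $E[\Psi(-\xi)^2|X^*=x]$. The minimum is $H_J(x)$. Since $\Psi_x$ is an orthogonal polynomial, its roots lie in $[-L_0,L_0]$, so its coefficients are bounded. The polynomial $N_x(u)=u^{2J}-\Psi_x(u)^2$ has degree at most $2J-1$. We claim that
$$\tau^{-2J}F(r,x)\ge a(x)N_x(u)-C\sqrt\tau\,u^{2J}. \tag{A.13}$$
For $|u|\le\tau^{-1/2}$, this follows from the expansion of $F$ and from $N_x(u)\le u^{2J}$. For $|u|>\tau^{-1/2}$, it follows from $F\ge0$ and $|N_x(u)|\le C|u|^{2J-1}$.

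Next, $\mathcal D[\psi(x)u^j]\to0$ for bounded measurable $\psi$ and $0\le j\le2J-1$:

- For $j=0$, the difference is zero.
- For $j=1$, use $\rho'(x)(r-x)=\rho(r)-\rho(x)+O((r-x)^2)$. Both $\tilde E[\tilde\rho(\tilde X^*)|X]$ and $E[\rho(X^*)|X]$ equal $q(X)$. Hence $\mathcal D[\psi(x)(r-x)]=O(\|\Delta\|_0+\tau^2)=o(\tau)$.
- For $j\ge2$, expand $(r-x)^j$ in $G_j,\dots,G_{2J-1}$ with a remainder $O((r-x)^{2J})$. Then (A.5) and (A.7) give $\mathcal D[\psi(x)(r-x)^j]=O(\tau^{2J})=o(\tau^j)$.

Thus $\mathcal D[aN_x(u)]\to0$. Since $\tilde E[u^{2J}]\le C$ by Theorem 4, (A.13) gives, uniformly over equivalent admissible models,
$$\tau^{-2J}\mathcal D[F]\ge E[a(X)\{N_X(u)-u^{2J}\}]-o(1)=-\int aH_Jf\,dx-o(1).$$

Enumerate the rationals, and let $b(x)$ be the best choice among the first $n$ of them. Then $a\downarrow\bar S_w$ as $n\to\infty$. This proves the outer bound at the lower endpoint. Replacing $w$ by $-w$ proves it at the upper endpoint.

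#### A.4.2 Construction of equivalent models

Let $\Gamma=(p,\rho p)\in\mathbb R^{2K}$, and let $\Omega\subset(0,1)$ be the open set on which its Wronskian is nonzero. Call $\Lambda(t,x)\ge0$ a *jump kernel* if it is $C^\infty$, has compact support in $\{(t,x)\in(0,1)\times\Omega:\ t\ne x\}$, and satisfies
$$\chi(x)=\int\Lambda(t,x)\,dt<1,\qquad \int Q(t,x)\Lambda(t,x)\,dt=0\qquad\text{for all }x.$$
We will show that each jump kernel yields equivalent admissible models with
$$\tilde\theta-\theta_\tau=-\tau^{2J}\iint H_J(x)f(x)S_w(t,x)\Lambda(t,x)\,dt\,dx+o(\tau^{2J}). \tag{A.14}$$

**1. Equation (A.14) suffices.** Fix $x_0\in\Omega$. By separation in the plane, $\bar S_w(x_0)$ is the largest value of $\int S_w(t,x_0)\,d\nu(t)$ over probability measures $\nu$ with $\int Q(t,x_0)\,d\nu(t)=0$. If this value is zero, use the zero kernel near $x_0$. Otherwise it is attained at one point $t\ne x_0$ when $K$ is even. When $K$ is odd, it is attained at two points on opposite sides of $x_0$, because $Q(t,x)$ has the sign of $t-x$.

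Replace these points by narrow smooth bumps inside $(0,1)$. For odd $K$, adjust the two weights smoothly in $x$ to preserve the constraint. The function $\bar S_w$ is an infimum of continuous functions, so it is upper semicontinuous. The resulting kernel is therefore nearly optimal throughout a neighborhood of $x_0$.

Combine these kernels by a partition of unity on a large compact subset of $\Omega$, and multiply by a constant slightly below one. The double integral in (A.14) then comes arbitrarily close to $\int H_J\bar S_wf$. Likewise, it comes arbitrarily close to $-\int H_J\bar S_{-w}f$. Jump kernels form a convex set, so all values strictly in between are attained. Together with the outer bound, this gives Hausdorff convergence.

Now fix $\Lambda$, and choose $\eta\in(0,1)$ with $\chi\le1-\eta$. In Steps 2–5, an estimate $O(\tau^n)$ applies also to derivatives of each fixed order. All modifications are supported, in $x$, within distance $O(\tau)$ of the support of $\chi$, and hence in a fixed compact subset of $\Omega$.

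We take $R=\rho$. We seek $P$ close to $p$, and a density of $(T,X)$ of the form
$$\Pi(t,x)=\frac1\tau(k_\tau+\ell)\Big(\frac{t-x}\tau,x\Big)+\tau^{2J}A(t,x),\qquad A(t,x)=\frac{H_J(x)f(x)\Lambda(t,x)}{G_{2J}(t,x)}\ge0 .$$
Here $\ell$ is smooth with bounded support. Let $\Gamma_P=(P,\rho P)$, and define the residual
$$e(x)=\int\Gamma_P(t)\Pi(t,x)\,dt-\int\Gamma(x+\tau u)k_\tau(u,x)\,du .$$
If $e=0$ and $\sum_zP_z=1$, then $X$ has its observed marginal law and (A.1) holds.

**2. Lowering the $2J$-th moment of the small errors.** Let $\mathbf s(x)=(\int u^jk_0(u,x)\,du)_{j=0}^K$. Obtain $\mathbf s^*(x)$ by subtracting $(1-\eta)H_Jf$ from the entry with index $2J$. The Hankel matrix $(\mathbf s^*_{i+j})_{0\le i,j\le J}$ is positive definite, since its last Schur complement is $\eta H_Jf>0$. For a small $\eta'>0$, the same holds for $\mathbf s^*-\eta'\mathbf s$ near the support of $\chi$.

A vector with $2J+1$ or $2J+2$ entries and a positive definite Hankel matrix is the moment vector of a finitely supported positive measure on $\mathbb R$ (Curto and Fialkow, 1991). Such vectors form an open set. It lies in the closure of the convex cone of moment vectors of nonnegative $C_c^\infty$ functions, and hence in that cone. Locally in $x$, the vector $\mathbf s^*-\eta'\mathbf s$ is therefore a positive combination, with smooth coefficients, of finitely many fixed members of the cone. A partition of unity gives a smooth $k^*(u,x)\ge0$, with bounded support in $u$, whose moment vector is $\mathbf s^*-\eta'\mathbf s$.

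Start from $P=p$ and
$$\ell=\frac{\chi(x)}{1-\eta}\{k^*-(1-\eta')k_\tau\}.$$
Then $k_\tau+\ell\ge\eta'k_\tau$, and
$$\int u^j\ell(u,x)\,du=-\chi H_Jf\cdot1\{j=2J\}+O(\tau),\qquad 0\le j\le K. \tag{A.15}$$

**3. The initial residual.** Every vector in $\mathbb R^{2K}$ has a unique representation
$$\sum_{j=0}^K\alpha_j\frac{\Gamma^{(j)}(x)}{j!}+(d,\rho(x)d),\qquad d\in\mathbb R^K_0 . \tag{A.16}$$
To see this, apply the map $(v_1,v_2)\mapsto v_2-\rho(x)v_1$. For $1\le j\le K$, it sends $\Gamma^{(j)}(x)$ to $j\rho'(x)p^{(j-1)}(x)$ plus a combination of lower derivatives of $p$. These images form a basis of $\mathbb R^K$, because $W_K\ne0$. The null space of the map is the direct sum of the line through $\Gamma(x)$ and the space of vectors $(d,\rho(x)d)$ with $d\in\mathbb R^K_0$.

For $j\ge1$, the $\alpha_j$-coordinate of $\Gamma(t)$ therefore has the form $[\rho(t)-\rho(x)]\beta(x)^\top p(t)$. By Taylor's theorem, it equals $(t-x)^j+O(|t-x|^{K+1})$. For $j=K$ it is thus $G_K$. For odd $K$ and $j=2J$, it is $G_{2J}$ minus a multiple of $G_K$.

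We have $\int G_{2J}A\,dt=\chi H_Jf$, and $\int G_KA\,dt=0$ when $K$ is odd. The contribution of $\tau^{2J}A$ to $\alpha_{2J}$ thus cancels the leading term from (A.15). Its contribution to $\alpha_K$ is zero for odd $K$, and its other contributions are $O(\tau^{2J})$. Expanding $\int\Gamma(x+\tau u)\ell\,du$ to order $K$, we find that the coordinates of $e(x)$ satisfy
$$\alpha_j=O(\tau^{j+1})\quad(0\le j\le K),\qquad d=O(\tau^{2J}). \tag{A.17}$$

**4. Removing the residual.** On the relevant compact set of $x$, the density $k_\tau$ is bounded below for $|u|\le u_0$, for some $u_0>0$. Choose $\psi_0,\dots,\psi_{2K-1}\in C_c^\infty(-u_0,u_0)$ with $\int u^i\psi_j\,du=1\{i=j\}$ for $0\le i,j\le2K-1$.

Given a residual with coordinates (A.16), make two updates. First subtract $\sum_{j\le K}\tau^{-j}\alpha_j(x)\psi_j(u)$ from $\ell$. Then subtract $d/\bar f$ from $P$, where $\bar f(x)=\int\Pi(t,x)\,dt=f(x)+O(\tau)$ is computed after the first update. The entries of $P$ still sum to one.

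Put $g=(d,\rho d)/\bar f$. The new residual is minus the sum of the following three terms, in which $P$ is the function before its update:
$$\sum_{j\le K}\alpha_j\Big\{\tau^{-j}\!\int\Gamma(x+\tau u)\psi_j\,du-\frac{\Gamma^{(j)}(x)}{j!}\Big\},$$
$$\sum_{j\le K}\alpha_j\tau^{-j}\!\int(\Gamma_P-\Gamma)(x+\tau u)\psi_j\,du,\qquad \int\{g(t)-g(x)\}\Pi(t,x)\,dt .$$
In the first term, the expression in braces is $O(\tau^{2K-j})$. In the second, the factor multiplying $\alpha_j$ has the order of $P-p$, because the moments of $\psi_j$ of order below $j$ vanish. The third term has $\tau^2$ times the order of $d$, because $\int u(k_\tau+\ell)\,du=O(\tau)$.

In the first round, $P=p$ and (A.17) holds. The change in $\ell$ is $O(\tau)$, the change in $P$ is $O(\tau^{2J})$, and the new residual is $O(\tau^{2J+2})$. Note that $2J+2\ge K+1$. A later round that starts from a residual $O(\tau^n)$ with $n\ge K+1$ changes $\ell$ by $O(\tau^{n-K})$ and $P$ by $O(\tau^n)$. It leaves a residual $O(\tau^{n+2})$. After finitely many rounds, $e=O(\tau^{2K})$.

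Finally, the $2K$ vectors
$$\tau^{-j}\int\Gamma_P(x+\tau u)\psi_j(u)\,du=\frac{\Gamma^{(j)}(x)}{j!}+O(\tau),\qquad 0\le j\le2K-1,$$
form a basis of $\mathbb R^{2K}$, uniformly on compact subsets of $\Omega$. Write $e$ in this basis, with coefficients $\alpha_j^*=O(\tau^{2K})$. Subtracting $\sum_j\tau^{-j}\alpha_j^*\psi_j=O(\tau)$ from $\ell$ makes the residual exactly zero.

The changes made to $\ell$ in this step total $O(\tau)$, and they are supported where $\eta'k_\tau$ is bounded below. Hence $\Pi\ge0$ for small $\tau$.

**5. The resulting model.** By (A.15), which remains valid, the density of $T$ is
$$f_T(t)=f(t)+\int\ell(u,t-\tau u)\,du+\tau^{2J}\int A(t,x)\,dx=f(t)+O(\tau).$$
Because the true error has conditional mean zero,
$$f_T(t)\{\mu(t)-t\}=-\tau\int u\,\ell(u,t-\tau u)\,du+\tau^{2J}\int(x-t)A(t,x)\,dx=O(\tau^2).$$
Also, $P=p+O(\tau^{2J})$, and $E[\,|T-X|\mid X]\le C\tau$. Lemma A.3 therefore supplies an equivalent admissible model.

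In the true model, and on the first component of $\Pi$, the error is at most $C\tau$. There $|B^\circ|\le C\tau^{2J+1}$. Hence
$$\mathcal D[B^\circ]=\tau^{2J}\iint B^\circ(\mu(t),x)A(t,x)\,dt\,dx+O(\tau^{2J+1}).$$
Since $\mu$ tends to the identity, (A.12) gives (A.14).

#### A.4.3 Positive length

Let $w$ vanish on an open interval, and let $x$ belong to that interval. Suppose that $\bar S_w(x)=\bar S_{-w}(x)=0$. For even $K$, this gives $S_w(\cdot,x)=0$. For odd $K$, the function $Q(\cdot,x)$ takes both signs, so both infima over $b$ are attained. Then $b'Q\le S_w\le bQ$ for some $b$ and $b'$, which forces $S_w=bQ$.

In either case, $B_{w,\rho}(r,x)=[\rho(r)-\rho(x)]\beta^\top p(r)$ for some $\beta$. But
$$B_{w,\rho}(r,x)=-w(r)\rho'(r)(r-x)$$
vanishes on an interval. Since $W_K\ne0$, this implies $\beta=0$ and hence $w\equiv0$.

For $w\not\equiv0$, we conclude that $\bar S_w+\bar S_{-w}>0$ on an interval. Since $H_Jf>0$ there, the limit set has positive length. ∎

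### A.5 Proof of Corollary 6

Let $g(x)=\int_0^x(\tilde\Phi-\Phi)$. Assumption WCME and integration by parts give
$$\mathcal D[B_{1,g}]=\tilde E[g(\tilde X^*)]-E[g(X^*)]=-\int_I(\tilde\Phi-\Phi)^2 .$$
By (A.8) and (A.11), the last integral is at most $CM\|\tilde\Phi-\Phi\|_{2J-1}$. Write it as $h^{2m+1}$, and apply Lemma A.1 with the uniform distribution. This gives $h^{m+2J}\le CM$, and so
$$\|\tilde\Phi-\Phi\|_0\le CM^{m/(m+2J)}.$$
Since $\Phi'\ge\kappa_0$, the quantile functions obey the same bound. The result follows from Theorem 4 and $\|\rho\|_1\le L$. ∎

## B Verification of Assumption 2.3

Let $\rho$, $p$, and the density $f>0$ of $X^*$ be $C^\infty$. Suppose that Assumption 2.1 holds and that Assumption 2.2 holds strictly.

**Scaled errors with $K=2$.** Let $X=X^*+\tau s(X^*)\zeta$. Here $s\not\equiv0$ is $C^\infty$ with $s(0)=s(1)=0$, and $\zeta$ is bounded, nondegenerate, has mean zero, and is independent of $X^*$. For small $\tau$, the map $r\mapsto r+\tau s(r)\zeta$ is a diffeomorphism of $I$. Its inverse $r_\zeta$ tends to the identity in $C^{m+1}$, uniformly in $\zeta$. For smooth $g$,
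$$f_X(x)E[g(X^*)|X=x]=E\big[(gf)(r_\zeta(x))\,r_\zeta'(x)\big]\to g(x)f(x)\quad\text{in }C^m .$$
Taking $g=1,\ \rho,\ p_z,\ \rho p_z$ verifies parts (i) and (ii), with $c\ge0$ and $\delta>0$ by Lemma A.2. Part (iii) is automatic.

**Gross errors with any $K$.** Suppose that Assumption CHEB holds. Let $a\ge0$ be a nonzero $C^\infty$ function with compact support in $(0,1)$. With probability $1-\alpha a(X^*)$, let $X=X^*$. Otherwise, draw $X$ from a density $\varphi(\cdot|X^*)$ on $I$ that has mean $X^*$ and is positive and jointly smooth. Then
$$f_X(x)E[g(X^*)|X=x]=(gf)(x)\{1-\alpha a(x)\}+\alpha\int(gaf)(r)\varphi(x|r)\,dr .$$
As $\alpha\to0$, we have $(f_X,q,\pi)\to(f,\rho,p)$ and
$$\frac{\gamma(x)}\alpha\to\frac1{f(x)}\int V_{\rho,p}(r,x)a(r)f(r)\varphi(x|r)\,dr$$
in $C^m$. By (A.2), $c/\alpha$ has a positive limit. Hence $\bar\gamma=\gamma/c$ converges in $C^m$, and $c/\delta$ is bounded below.

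If $\bar\gamma_0(x)$ were not interior, some nonzero $\beta\in\mathbb R^K_0$ would satisfy $\beta^\top V_{\rho,p}(\cdot,x)\ge0$ and $\beta^\top\bar\gamma_0(x)=0$. Then $\beta^\top p$ would be constant on an interval where $a>0$. Since $W_K\ne0$ and $\sum_zp_z=1$, all entries of $\beta$ would be equal. They sum to zero, so $\beta=0$, a contradiction.
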